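# Inference on the rank of a mean matrix under arbitrary exchangeable errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether one index per array summarizes a probe set is a question about the rank of the mean of a data matrix. It is asked of thousands of matrices with few rows, so chi-square approximations are used at levels that limit theorems do not reach. We study when they can be trusted. If the moment generating function of the design lies strictly below that of a standard normal vector, the classical chi-square test of dimensionality has size $(1+o(1))\alpha$ as the nominal level $\alpha$ tends to zero. This holds uniformly over the sample size, the unknown mean and all exchangeable error distributions, without moment or symmetry assumptions. For a general design, the worst-case size is $\alpha^{1/K^2+o(1)}$, where $K$ is the sub-Gaussian constant of the design. The proofs rest on a bound for complex permanents.

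## 1. Introduction

An oligonucleotide microarray measures each gene through a set of $m$ probes, so an experiment with $n$ arrays yields one $n\times m$ matrix $Y$ per gene. The multiplicative model of Li and Wong (2001) gives this matrix a mean of rank one, which justifies reporting one expression index per array. Feng and He (2009) asked how to test that assumption. They compared the second singular vector of $Y$ with directions determined by the experiment, and derived normal, chi-square and Gumbel limits as $n\to\infty$.

Their case studies have 20 and 24 arrays, and report $p$-values as small as $2.4\times10^{-5}$. A limit theorem at a fixed level says nothing about such $p$-values. Feng and He examined small samples and nonnormal errors by simulation, and suggested that their Gumbel calibration needs much less than normality. We ask the underlying question: how large can the size of a test of dimensionality be, at a small nominal level, if we know only that the rows of the error matrix are exchangeable?

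The answer is governed by the design. Suppose the mean is described by $k$ directions, and we test whether its rank is at most $r$. Our main result, Theorem 3.2, shows that the chi-square calibration with $(k-r)(m-r)$ degrees of freedom has worst-case size $(1+o(1))\alpha$ for a class of designs that includes factorial main effects, linear trends and periodic components. The error term does not depend on $n$, on the error law, or on the $r$ unknown components. Theorem 3.3 gives the exact exponent of the worst-case size for every design. It shows that the calibration fails for every one-way layout with three or more groups.

The large-sample theory of rank tests goes back to Anderson (1951); see Chen and Fang (2019) for later work. Under normal errors, Schott (1984) showed that infinitely strong components are least favorable in finite samples. Box and Watson (1962) observed, from moment calculations, that the robustness of a regression test depends on how normal the regressors look. Moderate deviation theory reaches small levels, but needs conditions on the data and, typically, $\log(1/\alpha)=o(n^{1/3})$ [Fan, Hall and Yao (2007); Chen, Fang and Shao (2013)].

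Bounds that hold for all sample sizes are known for the case $r=0$ under sign symmetry [Efron (1969); Eaton and Efron (1970); Pinelis (1994)]. The closest in spirit is that of Pinelis (2012), who proved that the tail of a normalized sum of independent signs is at most $1+O(1/t)$ times the normal tail. For exchangeable variables, Barber (2024) and Lee and Kim (2026) give Hoeffding-type bounds, which exceed the normal tail by an unbounded factor. None of these bounds covers an unknown low-rank mean, under which the observed rows are not exchangeable.

Section 2 sets up the model, Section 3 gives the results, and Section 4 applies them to common designs. Section 5 concludes. All proofs are in the supplement that follows it.

## 2. Model and estimation

### 2.1. A multiplicative model with exchangeable errors

We write $|\cdot|$ for the Euclidean or Frobenius norm. A *design* is a $k\times n$ matrix $A$ whose columns $a_1,\dots,a_n$ satisfy

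**(A1)** $\sum_i a_i=0$, $\ AA^T=nI_k$ and $\max_i|a_i|\le B$.

Its rows are the directions of the test. For $0\le r<\min(k,m)$, the null hypothesis is

**(H)** $Y=A^T\Theta+E$, where $\Theta$ is nonrandom with rank at most $r$, and the rows of $E$ are exchangeable.

We also use a wider hypothesis, in which the mean need not follow the design:

**(H′)** $Y=M+E$, where $M$ is nonrandom with rank at most $r$, and the rows of $E$ are exchangeable.

The errors may have any dependence across probes and need not have moments. An intercept is part of $E$.

Feng and He (2009) take $y_i=\theta_{1i}\phi_1+\theta_{2i}\phi_2+\varepsilon_i$, with random array effects whose mean vectors are $\mu_1$ and $\mu_2$, and test $\mu_2=0$. When the centered effects are identically distributed, their null hypothesis implies (H′) with $r=1$. It implies (H) when $\mu_1$ also follows the design up to a constant.

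Nothing is lost by placing the intercept in $E$. Independent errors with any mean can be given mean zero by an outlier of arbitrarily small probability. So no test that is valid for all error laws can use the intercept [Bahadur and Savage (1956)].

### 2.2. Least squares estimate of the dimensionality

Let $\Pi_Z$ be the orthogonal projection onto the column space of $Z$, and let $Y_c$ be $Y$ with its column means removed. The eigenvalues $\ell_1\ge\dots\ge\ell_k$ of $A\Pi_{Y_c}A^T$ are $n$ times the squared canonical correlations between the data and the design. The classical trace statistic for rank $r$ is

$$Q_r=\ell_{r+1}+\dots+\ell_k .$$

With normal errors and $\operatorname{rank}\Theta=r$, it converges in law to $\chi^2_p$, where $p=(k-r)(m-r)$ [Anderson (1951)].

### 2.3. The sub-Gaussian constant of a design

For $x\in\mathbb R^k$, let

$$\Lambda(x)=\log\Big(n^{-1}\sum_i e^{\langle a_i,x\rangle}\Big),\qquad K^2=\sup_{x\ne0}\frac{2\Lambda(x)}{|x|^2}.$$

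Then $1\le K\le B$, and replicating the design changes neither $\Lambda$ nor $K$. Our sharp results assume that, for some $q\ge4$ and $\kappa>0$,

**(A2)** $\Lambda(x)\le\frac12|x|^2-\kappa\min(|x|^q,|x|^2)$ for all $x$.

For a given design, (A2) holds for some $q$ and $\kappa$ if and only if

$$\Lambda(x)<\tfrac12|x|^2\quad\text{for all }x\ne0. \tag{2.1}$$

Indeed, an analytic function with an isolated zero at the origin is at least $\kappa|x|^q$ in modulus nearby [Łojasiewicz (1959)]. Compactness and $\Lambda(x)\le B|x|$ handle the remaining $x$.

## 3. Hypothesis testing

Let $\bar\Phi$ denote the standard normal upper tail.

### 3.1. Test on a target direction

Let $k=1$. For a score vector $z\in\mathbb R^n$, put $T=Az/|z_c|$, with $T=0$ if $z$ is constant. With $z=\hat\theta_2=Y\hat\phi_2$, this is the standardized statistic of Feng and He. If $\mu_1$ is constant and $\mu_2=0$, then $\hat\theta_2$ is exchangeable for every $n$, because $\hat\phi_2$ is a function of $Y^TY$.

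**Theorem 3.1.** *Let $z$ be exchangeable and $t\ge1$. Under (A1), $P(T\ge Kt)\le C\bar\Phi(t)$, where $C$ depends only on $B$. Under (A1) and (A2),*

$$P(T\ge t)\le\big(1+Ct^{-2/(q-3)}\big)\bar\Phi(t),$$

*where $C$ depends only on $B$, $q$ and $\kappa$.*

### 3.2. A $\chi^2$ test with multiple directions

The following is our main result.

**Theorem 3.2.** *Fix $k,m,r,B,q,\kappa$, and let $p=(k-r)(m-r)$. There is a function $\delta(t)\to0$, depending only on these constants, with the following property. For every $n$, every design satisfying (A1) and (A2), and every $Y$ satisfying (H),*

$$P(Q_r\ge t^2)\le\{1+\delta(t)\}\,P(\chi^2_p\ge t^2),\qquad t\ge1 .$$

*Under (H′), the same bound holds with $k(m-r)$ in place of $p$.*

Normal errors show that neither the factor 1 nor the number $p$ can be reduced. The chi-square statistic of Feng and He is $Q_0$ for the single column $\hat\theta_2$, so it is covered when $\mu_1$ is constant. The case $r=1$ tests unidimensionality with an unknown first component of any strength.

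### 3.3. Calibration for an arbitrary design

Fix a design. Let $\alpha^*(\alpha)$ be the supremum of the probability that $Q_r$ exceeds the upper $\alpha$ point of $\chi^2_p$. The supremum is over all replications of the design and all $Y$ satisfying (H).

**Theorem 3.3.** *(i) Under (A1) and (H′), for all $n$ and $t\ge1$,*

$$P(Q_r\ge K^2t^2)\le C\,P(\chi^2_{k(m-r)}\ge t^2),$$

*where $C$ depends only on $B$, $k$ and $m$.*

*(ii) For every design, $\alpha^*(\alpha)=\alpha^{1/K^2+o(1)}$ as $\alpha\to0$. The exponent is attained by bounded, independent and identically distributed error rows.*

*(iii) If (2.1) holds, then $\alpha^*(\alpha)/\alpha\to1$.*

Thus the chi-square calibration is asymptotically exact if $\Lambda$ stays below the normal cumulant generating function. It is wrong by a power of $\alpha$ if $\Lambda$ ever exceeds that function. In the latter case, $K^2$ is the smallest divisor of $Q_r$ that restores the correct exponent.

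### 3.4. Tests based on a maximum

The bounds are uniform in $n$, so they can be summed over any number of tests. Under the conditions of Theorem 3.2, testing $N$ probe sets at level $\alpha/N$ gives a familywise error rate of at most $(1+o(1))\alpha$ as $N\to\infty$. No relation between $N$ and $n$ is needed.

Similarly, let $M_n$ be the maximum of $T$ over $n-1$ directions, each satisfying (A1) and (A2) with common constants. A Hadamard basis is an example. With the usual normal centering and scaling constants $b_n$ and $c_n$, Theorem 3.1 gives

$$\limsup_{n\to\infty}\ \sup P\{c_n(M_n-b_n)>x\}\le e^{-x},$$

where the supremum is over all exchangeable scores. The Gumbel test of Feng and He at nominal level 0.05 then has limiting size at most $-\log0.95<0.0513$, however heavy the tails.

## 4. Examples

### 4.1. Designs that satisfy (A2)

Suppose that, for every unit vector $b$, the numbers $\langle b,a_i\rangle$ are symmetric about zero, are bounded by $\sqrt3$, and have fourth moment at most 2. Their moment of order $2l$ is at most $3^{l-1}\le(2l-1)!!$. Hence

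$$e^{\Lambda(x)}\le e^{|x|^2/2}-|x|^4/24,\qquad \Lambda(x)\le\sqrt3\,|x|,$$

and (A2) holds with $q=4$ and an absolute $\kappa$.

This covers a balanced two-level factor, a linear trend over equally spaced and equally replicated levels, and a sine and cosine pair on an even number, at least four, of equally spaced phases. When such factors are completely crossed, their functions $\Lambda$ add, so (A2) persists. In particular, it holds for the main effects of the $2\times2\times2$ zebrafish experiment analyzed by Feng and He.

### 4.2. Designs that do not

Suppose the directions span the centered indicator of a group containing a fraction $f<1/2$ of the arrays. The sub-Gaussian constant of a two-point law [Kearns and Saul (1998)] gives

$$K^2\ge\frac{1-2f}{2f(1-f)\log\{(1-f)/f\}}>1 .$$

This applies to every one-way layout with three or more groups, even a balanced one.

It also applies, with $f=1/4$, whenever two balanced crossed factors are used together with their interaction. The four directions in the chi-square simulation of Feng and He contain such a triple. There $K^2\ge4/(3\log3)$, and the worst-case size is at least $\alpha^{0.83}$ for small $\alpha$.

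## 5. Conclusions

At small levels, the reliability of the chi-square test of dimensionality can be read from the design before any data are collected. For designs satisfying (2.1), no exchangeable error law is asymptotically worse than the normal law. For all designs, one constant determines the exponent of the worst-case size.

Some questions remain. We have no rate for $\delta(t)$ in Theorem 3.2, and our constants are not numerically useful. If $K=1$ but (2.1) fails, we determine only the exponent. We also do not know whether $p$ degrees of freedom suffice under (H′).

## Supplement: Proofs of main results

Throughout, $\pi$ is a uniform random permutation. The letters $c,C$ denote positive constants that depend only on $B$ and, where these occur, on $R,q,\kappa,k,m$. For a family $x=(x_1,\dots,x_n)$ of vectors, put

$$\|x\|^2=\sum_j|x_j|^2,\qquad \|x\|_q^q=\sum_j|x_j|^q,\qquad \psi(x)=\min(\|x\|_q^q,\|x\|_q^2).$$

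### S.1. A bound on the complex moment generating function

Han and Niles-Weed (2024) bound the permanent of a positive semidefinite doubly stochastic matrix through its eigenvalues. Step 2 below is a version of their bound for complex matrices. The other steps show that it is sharp enough for tail probabilities.

**Lemma S.1.** *Assume (A1). Let $x_j,s_j\in\mathbb R^k$ satisfy $\max_j|x_j|\le R$, $\sum_js_j=0$ and $\|s\|\le c_0\sqrt n$, where $c_0=c_0(B,R)$ is small. Put*

$$\mathcal M=\Big|E\exp\sum_j\langle a_{\pi(j)},x_j+\mathrm is_j\rangle\Big|\exp\Big\{-\sum_j\Lambda(x_j)\Big\}.$$

*Then*

$$\log\mathcal M\le-\tfrac12\|s\|^2+C\sum_j|s_j|^2(|x_j|+|s_j|)+Cn^{-1/2}(1+\|x\|)(1+\|s\|)^2, \tag{S.1}$$

$$\log\mathcal M\le-c\|s\|^2+C\sum_j|s_j|^3+C. \tag{S.2}$$

*Proof. Step 1: scaling.* By Sinkhorn (1964), there are positive $f_i,g_j$ such that the matrix $D$ with entries $D_{ij}=f_ig_je^{\langle a_i,x_j\rangle}$ is doubly stochastic. Summing the cross-ratio identity for $D$ gives

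$$nD_{ij}=\sum_{i',j'}D_{ij'}D_{i'j}\exp\langle a_i-a_{i'},x_j-x_{j'}\rangle .$$

The weights $D_{ij'}D_{i'j}$ sum to one. With $\gamma=e^{-4BR}$ and $\delta_j=|x_j|+\|x\|/\sqrt n$, it follows that

$$\gamma\le nD_{ij}\le1/\gamma,\qquad |nD_{ij}-1|\le C\delta_j. \tag{S.3}$$

Note that $\delta_j\le2R$ and $\sum_j\delta_j^2\le4\|x\|^2$.

By the weighted arithmetic–geometric mean inequality,

$$e^{\Lambda(x_j)}=\sum_i\frac{D_{ij}}{nf_ig_j}\ge\frac1{ng_j}\prod_if_i^{-D_{ij}}.$$

The product over $j$ is therefore at least $(n^n\prod f_i\prod g_j)^{-1}$. With $H_{ij}=D_{ij}e^{\mathrm i\langle a_i,s_j\rangle}$, we obtain $\mathcal M\le n^n|\operatorname{per}H|/n!$.

*Step 2: the permanent.* Let $H=U\Sigma V^*$ have singular values $\sigma_1\ge\dots\ge\sigma_n$. For a standard complex normal vector $\zeta$, put $X=U\Sigma^{1/2}\zeta$ and $X'=V\Sigma^{1/2}\zeta$. Wick's formula gives $\operatorname{per}H=E\prod_iX_i\overline{X_i'}$.

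Both vectors have squared norm $\sum_l\sigma_l|\zeta_l|^2$. The arithmetic–geometric mean inequality yields

$$|\operatorname{per}H|\le n^{-n}E\Big(\sum_l\sigma_l|\zeta_l|^2\Big)^n=n^{-n}n!\,h_n(\sigma),$$

where $h_n$ is the complete homogeneous symmetric polynomial. Thus

$$\mathcal M\le\sigma_1^n\prod_{l\ge2}(1-\sigma_l/\sigma_1)^{-1}. \tag{S.4}$$

*Step 3: the smaller singular values.* By (S.3), $D$ is $\gamma$ times the uniform matrix plus $1-\gamma$ times a doubly stochastic matrix. So $\sigma_2(D)\le1-\gamma$. Also $|H-D|\le C\|s\|/\sqrt n\le\gamma/4$ if $c_0$ is small. For $e=n^{-1/2}(1,\dots,1)^T$, this gives

$$\sigma_1\ge|H^*e|\ge1-\gamma/4,\qquad\sigma_2\le1-3\gamma/4. \tag{S.5}$$

The sum $\sum_{l\ge2}\sigma_l$ is at most the nuclear norm of $H-fg^T$. We split this matrix into three parts.

- The first is $D-fg^T$. Expand the exponential and write $\langle a_i,x_j\rangle^l=\langle a_i^{\otimes l},x_j^{\otimes l}\rangle$. The matrix with these entries has nuclear norm at most $\sqrt nB^lR^{l-1}\|x\|$. Since $\max f_i\max g_j\le C/n$, this part contributes at most $C\|x\|/\sqrt n$.
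- The second has entries $\mathrm i\langle a_i,s_j\rangle/n$, and contributes at most $B\|s\|/\sqrt n$.
- The remainder has entries bounded by $C(\delta_j|s_j|+|s_j|^2)/n$. Its nuclear norm is at most the sum of its column norms, hence at most $C(\|x\|\|s\|+\|s\|^2)/\sqrt n$.

By (S.5), the product in (S.4) is therefore at most

$$\exp\big\{Cn^{-1/2}(\|x\|+\|s\|)(1+\|s\|)\big\}. \tag{S.6}$$

*Step 4: the largest singular value.* Let $N=HH^*$ and $\rho=e^*Ne$. The $i$th row sum of $N$ is

$$\sum_{j,i'}D_{ij}D_{i'j}\exp\{\mathrm i\langle a_i-a_{i'},s_j\rangle\}.$$

In the Taylor expansion of this sum, the linear term vanishes if $D_{ij}D_{i'j}$ is replaced by $n^{-2}$, because $\sum a_i=\sum s_j=0$. So (S.3) gives

$$|Ne-\rho e|\le|Ne-e|\le C\|s\|(\|x\|+\|s\|)/n .$$

Using $1-\cos u\ge u^2/2-|u|^3/6$, (S.3) and $AA^T=nI_k$, we also get

$$n(1-\rho)\ge\|s\|^2-C\sum_j|s_j|^2(\delta_j+|s_j|).$$

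The matrix $(N-\sigma_1^2I)(N-\sigma_2^2I)$ is positive semidefinite. This gives Temple's inequality,

$$\sigma_1^2-\rho\le|Ne-\rho e|^2/(\rho-\sigma_2^2),$$

and $\rho-\sigma_2^2\ge\gamma/2$ by (S.5). Since $\|x\|+\|s\|\le C\sqrt n$ and $\|s\|^3/\sqrt n\le\sum|s_j|^3$, we conclude that

$$n(1-\sigma_1^2)\ge\|s\|^2-C\sum_j|s_j|^2(\delta_j+|s_j|). \tag{S.7}$$

Now (S.1) follows from (S.4), (S.6) and $\sigma_1^n\le e^{-n(1-\sigma_1^2)/2}$.

For (S.2), let $H_0$ be the matrix $H$ for $x=0$. Take unit vectors $u,v$ with $u^*Hv=\sigma_1$. By (S.3),

$$2-2\sigma_1=\sum_{i,j}D_{ij}\big|u_i-e^{\mathrm i\langle a_i,s_j\rangle}v_j\big|^2\ge\gamma\{2-2\sigma_1(H_0)\}\ge\gamma\{1-\sigma_1(H_0)^2\}.$$

Apply (S.7) to $H_0$, for which $\delta_j=0$, and use $\sigma_1^n\le e^{-n(1-\sigma_1)}$. The exponent in (S.6) is at most $C(1+\|s\|)$, and (S.2) follows. ∎

### S.2. Half-spaces and general regions

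**Lemma S.2.** *Assume (A1). Let $v_j\in\mathbb R^k$ satisfy $\sum v_j=0$ and $\|v\|=1$, and put $U=\sum_j\langle a_{\pi(j)},v_j\rangle$. For $t\ge1$, $P(U\ge Kt)\le C\bar\Phi(t)$. Under (A2),*

$$P(U\ge t)\le\bar\Phi(t)\exp\{Ct^{-2/(q-3)}-c\psi(tv)\}.$$

*Proof.* Bounded $t$ is handled by enlarging $C$, so let $t$ be large. Put $\lambda=t/K\ge1$.

Call $j$ large if $\lambda|v_j|>4B$, and let $\tau$ be the sum of $|v_j|^2$ over the large $j$. Obtain $v'$ by setting the large $v_j$ to zero and then centering. Let $U'$ be the corresponding sum. Then

$$U\le U'+\lambda\tau/4,\qquad 1-2\tau\le\|v'\|^2\le1-\tau,\qquad \lambda\max_j|v_j'|\le8B .$$

Put $y=Kt-\lambda\tau/4$ and $\Delta=\sum_j\{t^2|v_j'|^2/2-\Lambda(\lambda v_j')\}\ge0$. We must bound $P(U'\ge y)$, and we have

$$-\lambda y+\sum_j\Lambda(\lambda v_j')\le-t^2/2-t^2\tau/4-\Delta. \tag{S.8}$$

If $\tau>1/4$, Markov's inequality and (S.2) with $s=0$ give $P(U'\ge y)\le\bar\Phi(t)e^{-t^2\tau/8-\Delta}$ for large $t$.

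Suppose $\tau\le1/4$, and put $\beta=\sum|v_j'|^3$. Then $\beta\ge cn^{-1/2}$ and $\lambda\beta\le8B$. Let $\mathcal M(s)$ be the quantity in Lemma S.1 for $x_j=\lambda v_j'$ and $s_j=sv_j'$. For $|s|\le s_0=c_1/\beta$ with $c_1$ small, that lemma gives

$$\mathcal M(s)\le Ce^{-cs^2},\qquad \mathcal M(s)\le\exp\{-s^2\|v'\|^2/2+C\lambda\beta(1+|s|)^3\}.$$

If $f\le ge^x$ with $f,x\ge0$, then $f\le g+xf$. Hence

$$\int_{-s_0}^{s_0}\mathcal M(s)\,ds\le\sqrt{2\pi}/\|v'\|+C\lambda\beta .$$

Graham and Vaaler (1981) construct a continuous $F(u)\ge e^{-\lambda u}1\{u\ge0\}$ whose Fourier transform vanishes outside $[-s_0,s_0]$. Its integral is $h/(1-e^{-\lambda h})\le1/\lambda+h$, where $h=2\pi/s_0$. Fourier inversion and (S.8) give

$$P(U'\ge y)\le e^{-\lambda y}E\{e^{\lambda U'}F(U'-y)\}\le\frac{K(1+C\lambda\beta)}{t\|v'\|\sqrt{2\pi}}\,e^{-t^2/2-t^2\tau/4-\Delta}.$$

Since $1/\|v'\|\le e^{2\tau}$ and $e^{-t^2/2}/(t\sqrt{2\pi})\le(1+t^{-2})\bar\Phi(t)$, the first assertion follows.

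Under (A2), $K=1$ and $\Delta\ge c\Psi$, where $\Psi=\|tv'\|_q^q$. Hölder's inequality gives $\Psi\ge t^2(t\beta)^{q-2}$. Maximizing over $t\beta$ shows that $Ct\beta-\Delta/2\le C't^{-2/(q-3)}$. In both cases for $\tau$, we now have

$$P(U\ge t)\le\bar\Phi(t)\exp\{Ct^{-2/(q-3)}-c(\Psi+t^2\tau)\}.$$

If no index is large, then $v'=v$ and $\Psi\ge\psi(tv)$. Otherwise $t^2\tau\ge16$, and $\|v-v'\|^2\le\tau$ gives $\|tv\|_q^2\le3(\Psi+t^2\tau)$. ∎

Let $W$ be an $n\times l$ matrix, $l\le m$, with centered orthonormal columns and rows $w_j^T$. Put

$$S=\sum_ja_{\pi(j)}w_j^T .$$

For a $k\times l$ matrix $y$, write $\psi(y)$ for $\psi$ at the family $(yw_j)_j$. Let $G$ be a standard normal $k\times l$ matrix. Define

$$\mathcal N(y)=\big\{y':|y-y'|\le1,\ \big||y|^2-|y'|^2\big|\le1\big\},\qquad \mathcal R^+=\bigcup_{y\in\mathcal R}\mathcal N(y).$$

**Lemma S.3.** *For every closed set $\mathcal R$, (A1) implies $P(S/K\in\mathcal R)\le CP(G\in\mathcal R^+)$. Under (A2) also,*

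$$P(S\in\mathcal R)\le CE\{e^{-c\psi(G)};\,G\in\mathcal R^+\}.$$

*Proof.* The relation $y'\in\mathcal N(y)$ is symmetric, and $\mathcal N(y)$ has volume at least $c/(1+|y|)$. By Fubini's theorem,

$$P(S/K\in\mathcal R)\le C\int_{\mathcal R^+}(1+|y|)\,P\{S/K\in\mathcal N(y)\}\,dy .$$

The event in the integrand implies $\langle S/K,y\rangle\ge|y|^2-1$. For $|y|\ge2$, apply Lemma S.2 with $v_j=yw_j/|y|$ and $t=|y|-1/|y|$. It bounds the integrand by $Ce^{-|y|^2/2}$, with the further factor $e^{-c\psi(y)}$ under (A2). For $|y|<2$ these bounds are trivial. ∎

### S.3. A local limit theorem under tilting

Split $W=(W_0,W_1)$, and split $w_j=(w_{0j},w_{1j})$ and $S=(S_0,S_1)$ accordingly. The block $W_0$ may be empty. The next lemma imposes no condition on it, so $S_0$ need not be close to normal.

**Lemma S.4.** *Consider a sequence of cases with fixed dimensions and fixed $B$, in which $K=1$, $t\to\infty$, and*

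$$t\max_j|w_{1j}|=O(1),\qquad t\sum_j|w_{1j}|^3\to0 .$$

*Let $\omega$ be a convergent sequence of matrices with the shape of $S_1$ and norm one. Write $S_1=(t+u/t)\omega+X$ with $\langle X,\omega\rangle=0$, and express $X$ in convergent orthonormal bases of $\omega^\perp$. Define a measure by $d\mathsf Q=e^{u+t^2/2}dP$.*

*Along a subsequence, $t$ times the $\mathsf Q$-distribution of $(S_0,X,u)$ converges vaguely to*

$$\nu\otimes N(0,I)\otimes(2\pi)^{-1/2}du,$$

*where $\nu$ has mass at most one.*

*Proof.* The assumptions imply $t/\sqrt n\to0$. Note that $d\mathsf Q/dP=e^{t\langle\omega,S_1\rangle-t^2/2}$. Put

$$F_t(z_0,z_1)=\int\exp\{\langle z_0,S_0\rangle+\langle z_1,S_1-t\omega\rangle\}\,d\mathsf Q,$$

where the pairings are bilinear.

Fix a real $z_0$ and a complex $z_1$. Apply (S.1) with

$$x_j=z_0w_{0j}+(t\omega+\operatorname{Re}z_1)w_{1j},\qquad s_j=(\operatorname{Im}z_1)w_{1j}.$$

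The $x_j$ are bounded, and both error terms tend to zero. Since $\Lambda(x)\le|x|^2/2$,

$$\limsup|F_t(z_0,z_1)|\le\exp\{|z_0|^2/2+\operatorname{Re}\langle z_1,z_1\rangle/2\}.$$

So, along a subsequence, the $\mathsf Q$-distribution of $(S_0,S_1-t\omega)$ converges weakly to a measure of mass at most one. The functions $F_t$ converge to its Laplace transform $F$.

The function $F(z_0,z_1)e^{-\langle z_1,z_1\rangle/2}$ is entire and bounded in $z_1$. By Liouville's theorem it does not depend on $z_1$. The limit measure is therefore a product $\nu\otimes N(0,I)$.

To pass to the finer scale $u$, we use the standard device of band-limited test functions [Breiman (1968), Chapter 10]. Let

$$g_0(u)=u^{-2}\{\sin^2u+\sin^2(\sqrt2u)\},$$

which is positive and integrable and has a compactly supported Fourier transform. Put $g(u)=g_0(u)e^{\mathrm i\vartheta u}$. For fixed real $\chi_0,\chi,\vartheta$, with $\chi$ expressed in the bases of $\omega^\perp$,

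$$t\int e^{\mathrm i\langle\chi_0,S_0\rangle+\mathrm i\langle\chi,X\rangle}g(u)\,d\mathsf Q=\frac1{2\pi}\int\hat g(s/t)\,F_t(\mathrm i\chi_0,\mathrm i\chi+\mathrm is\omega)\,ds .$$

The integral is over $|s|=O(t)$. On that range, (S.2) bounds $|F_t|$ by a constant times $e^{-cs^2}$, because $|s|^3\sum|w_{1j}|^3=o(s^2)$. By dominated convergence, the right side tends to

$$(2\pi)^{-1/2}\,\hat\nu(\chi_0)\,e^{-|\chi|^2/2}\int g ,$$

where $\hat\nu$ is the characteristic function of $\nu$. Lévy's continuity theorem gives weak convergence of the measures weighted by $g_0(u)$. Since $g_0>0$, vague convergence follows. ∎

### S.4. Proofs of the theorems

We use one consequence of Weyl's inequalities. If the column space of $Y_c$ is spanned by the columns of $Z$ and at most $l$ further vectors, then

$$Q_l\le\operatorname{tr}(A\Pi_ZA^T). \tag{S.9}$$

**Proof of Theorem 3.1.** Permute $z$ independently at random, which does not change its law. Condition on $z$, and apply Lemma S.2 to $v=z_c/|z_c|$. ∎

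**Proof of Theorem 3.2.** Put $d=m-r$ and $\mathcal T=P(\chi^2_p\ge t^2)$. It suffices to show that every sequence of cases satisfying (H), with $t\to\infty$, has a subsequence along which $\limsup P(Q_r\ge t^2)/\mathcal T\le1$. When $r=0$, all blocks of size $r$ below are absent. Since $Q_r\le kn$, we may assume $n\ge t^2/k>m$.

*Step 1: canonical form.* Add a small multiple of an independent normal matrix to $E$. The rows remain exchangeable, and $E_c$ acquires full column rank. As the multiple tends to zero, every limit point of the perturbed projection dominates $\Pi_{Y_c}$. Thus Fatou's lemma reduces the theorem to the case of full rank.

Permute the rows of $E$ by an independent $\pi$, and condition on $E$. The statistic is unchanged if $Y$ is multiplied on the right by an invertible matrix. We may therefore assume

$$Y_c=(Y_0,W_{1\pi}),\qquad Y_0=A^T\mu/n+W_{0\pi}.$$

Here $W=(W_0,W_1)$ has centered orthonormal columns, in blocks of sizes $r$ and $d$, and the subscript $\pi$ denotes permuted rows. The $k\times r$ matrix $\mu$ has orthogonal columns. We have $AY_c=(\mu+S_0,S_1)$, and (S.9) gives $Q_r\le|S_1|^2$.

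*Step 2: negligible cases.* Suppose $t^2/n$ stays away from zero. For $k\times d$ matrices $y$ with $|y|\ge t-1$, the $q$-norm of $(yw_{1j})_j$ is at least $n^{1/q-1/2}|y|$. This exceeds a fixed multiple of $t^{2/q}$. Lemma S.3, applied to $W_1$, gives $P(|S_1|\ge t)=o(\mathcal T)$. So we may assume $t^2/n\to0$.

Fix $\epsilon>0$ with $(1+2\epsilon)^2<1+1/k$. Then fix $0<\epsilon'\le\epsilon$ with $(1+\epsilon')^2-1\le\epsilon^2/16$. By Lemma S.3, the event $|S|>(1+\epsilon')t$ has probability $o(\mathcal T)$, and we discard it.

Suppose some column of $\mu$ has norm at most $\epsilon t$. Let $Z$ consist of the corresponding column of $Y_0$ and of $W_{1\pi}$. The smallest singular value of $Z$ is at least $1-\epsilon t/\sqrt n$, and $|AZ|\le|S|+\epsilon t$. By (S.9),

$$(1+1/k)Q_r\le Q_{r-1}\le(1+o(1))(1+2\epsilon)^2t^2 .$$

Then $Q_r<t^2$ for large $t$. So we may assume that all singular values of $\mu$ exceed $\epsilon t$. On the rejection event, $|S_1|\ge t$, and hence $|S_0|\le\epsilon t/4$.

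*Step 3: the rejection region.* As in the normal theory [Schott (1984); Guggenberger et al. (2012)], we project off the first $r$ columns. For $y=(y_0,y_1)$, let $V=V(y_0)$ be the orthogonal complement of the columns of $\mu+y_0$, and let $\Pi_V$ be the projection onto it. Put

$$h(y)=(y_0,(I-\Pi_V)y_1),\qquad\text{so that}\qquad|y|^2=|h(y)|^2+|\Pi_Vy_1|^2 .$$

On $|y_0|\le\epsilon t/2$, the map $y_0\mapsto\Pi_V$ has Lipschitz constant at most $C/t$. Thus $h$ has Lipschitz constant at most $C$ when also $|y|\le2t$.

Rotate coordinates so that the columns of $\mu$ span the first $r$ axes. Write $\xi$ for the first $r$ rows of $S_1$, and $\eta$ for the others. The Lipschitz bound gives $|\xi|\le C|h(S)|$.

Let $\rho$ be the largest singular value of $\Pi_{Y_0}W_{1\pi}$. We have $W_{1\pi}^TY_0=S_1^T\mu/n$. Also, for every $b\in\mathbb R^r$,

$$|Y_0b|\ge|(\mu+S_0)b|/\sqrt n\ge|\mu b|/(2\sqrt n).$$

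Therefore $\rho\le2|\xi|/\sqrt n\le C|h(S)|/\sqrt n$.

Take $V=V(S_0)$, so that $\Pi_VAY_0=0$. The Gram matrix of $(I-\Pi_{Y_0})W_{1\pi}$ is at least $(1-\rho^2)I$. Since $\dim V=k-r$, Ky Fan's principle gives

$$Q_r\le\operatorname{tr}(\Pi_VA\Pi_{Y_c}A^T)\le|\Pi_VS_1|^2/(1-\rho^2).$$

Rejection therefore implies

$$|\Pi_VS_1|^2\ge t^2-C(t^2/n)|h(S)|^2. \tag{S.10}$$

For large $t$, it follows that $S$ lies in

$$\mathcal R=\big\{y:\ |y|\le(1+\epsilon')t,\ \ |y_0|\le\epsilon t/4,\ \ |y|^2\ge t^2+\tfrac12|h(y)|^2\big\}.$$

*Step 4: reduction to a bounded window.* By the Lipschitz property, every $y\in\mathcal R^+$ satisfies $|y|^2\ge t^2+\frac14|h(y)|^2-C$. Equivalently,

$$|\Pi_Vy_1|^2\ge t^2-\tfrac34|h(y)|^2-C .$$

For $y=G$, the variables $|\Pi_VG_1|^2$ and $|h(G)|^2$ are independent, with laws $\chi^2_p$ and $\chi^2_{km-p}$. For $x\ge0$,

$$P(\chi^2_p\ge t^2-x)\le C(1+x)e^{x/2}\,\mathcal T .$$

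Moreover, $(1+|h(G)|^2)e^{3|h(G)|^2/8}$ is integrable.

If $|y|^2\ge t^2+L-1$, then either $|h(y)|^2\ge L/2$ or $|\Pi_Vy_1|^2\ge t^2+L/2-1$. Lemma S.3 therefore gives

$$\lim_{L\to\infty}\limsup_{t\to\infty}P(S\in\mathcal R,\ |S|^2\ge t^2+L)/\mathcal T=0 .$$

It remains to treat, for fixed $L$, the event $\mathcal E$ that (S.10) holds and $S\in\mathcal R_L=\mathcal R\cap\{|y|^2\le t^2+L\}$. On $\mathcal R_L$ we have $|h|^2\le2L$. Along a subsequence, $\Psi_1=t^q\sum_j|w_{1j}|^q$ either tends to infinity or stays bounded.

*Step 5: the case $\Psi_1\to\infty$.* On $\mathcal R_L^+$, we have $|h|\le C_L$ and $|\Pi_Vy_1|^2\ge t^2-C_L$. Given $G_0$, the direction $\omega$ of $\Pi_VG_1$ is uniform on a sphere in $p$ dimensions and is independent of its length.

The norm $N(\omega)=(\sum_j|\omega w_{1j}|^q)^{1/q}$ has a maximum $N^*\ge c\Psi_1^{1/q}/t$ on this sphere. If the maximum is attained at $\omega^*$, then $N(\omega)\ge N^*|\langle\omega,\omega^*\rangle|$. So $tN(\omega)\to\infty$ in probability, uniformly in $G_0$.

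For $G\in\mathcal R_L^+$, the $q$-norm of $(Gw_j)_j$ is at least $tN(\omega)/2-C_L$. Lemma S.3 gives $P(\mathcal E)=o(\mathcal T)$.

*Step 6: the case $\Psi_1=O(1)$.* Now $t\max|w_{1j}|=O(1)$, and Hölder's inequality gives $t\sum|w_{1j}|^3=O(t^{-2/(q-2)})$. So Lemma S.4 applies.

Let $\mu'$ be the top $r\times r$ block of $\mu$. Split $S_0$ into its first $r$ rows $S_{01}$ and the rest $S_{02}$. The matrices $\Gamma=t\mu'^{-1}$ are bounded, and we may assume that they converge.

The space $V^\perp$ is the graph of $J=S_{02}(\mu'+S_{01})^{-1}$. On $\mathcal E$, the quantities $S_0$, $\xi$ and $|\eta|^2-t^2$ are bounded, and $J=O(1/t)$. Thus

$$|(I-\Pi_V)S_1|^2=|(I+J^TJ)^{-1/2}(\xi+J^T\eta)|^2=|\xi+\Gamma^TS_{02}^T\eta/t|^2+o(1).$$

For a $(k-r)\times d$ matrix $\omega$ of norm one, write $\eta=(t+u/t)\omega+\eta_\perp$ with $\eta_\perp\perp\omega$. Let $\mathcal E_\omega$ be the part of $\mathcal E$ on which $|\eta_\perp|\le1$ and $\langle\eta,\omega\rangle>0$.

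Let $v_{p-1}$ be the volume of the unit ball of $\mathbb R^{p-1}$, with $v_0=1$. Let $s_p$ be the surface measure of the unit sphere of $\mathbb R^p$, with $s_1=2$. Each outcome in $\mathcal E$ belongs to $\mathcal E_\omega$ for a cap of directions of measure $(1+o(1))v_{p-1}t^{1-p}$. Hence

$$P(\mathcal E)\le(1+o(1))\frac{s_p\,t^{p-1}}{v_{p-1}}\,\sup_\omega P(\mathcal E_\omega). \tag{S.11}$$

Choose $\omega$ attaining this supremum up to a factor $1+o(1)$, and pass to a subsequence along which it converges. On $\mathcal E_\omega$, the vector $(S_0,\xi,\eta_\perp,u)$ stays in a fixed compact set. With $\zeta=\Gamma^TS_{02}^T\omega$, (S.10) becomes

$$u\ge u_0-o(1),\qquad u_0=\tfrac12\big(|\xi+\zeta|^2-|\xi|^2-|\eta_\perp|^2\big).$$

Apply Lemma S.4, with $r$ zero rows placed above $\omega$, so that $X=(\xi,\eta_\perp)$. We have $P(\mathcal E_\omega)=e^{-t^2/2}\int_{\mathcal E_\omega}e^{-u}d\mathsf Q$. Let $\varphi$ denote the standard normal density in any dimension. Vague convergence on compact sets gives

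$$\limsup te^{t^2/2}P(\mathcal E_\omega)\le\frac1{\sqrt{2\pi}}\int\nu(dS_0)\int d\xi\int_{|\eta_\perp|\le1}\varphi(\xi)\varphi(\eta_\perp)e^{-u_0}\,d\eta_\perp .$$

The integrand equals $(2\pi)^{-(p-1)/2}\varphi(\xi+\zeta)$. Its integral over $\xi$ does not depend on $S_0$, so the right side is at most $(2\pi)^{-p/2}v_{p-1}$, whatever $\nu$ is. By (S.11),

$$P(\mathcal E)\le(1+o(1))\,s_p(2\pi)^{-p/2}t^{p-2}e^{-t^2/2}=(1+o(1))\mathcal T .$$

Letting $L\to\infty$ proves the theorem under (H).

Under (H′), choose a nonrandom $m\times(m-r)$ matrix $\Omega$ of full rank with $M\Omega=0$. By (S.9), $Q_r$ is at most the statistic $Q_0$ computed from $E\Omega$. The case $r=0$ gives the last assertion. ∎

**Proof of Theorem 3.3.** For (i), bound $Q_r$ by $Q_0$ for $E\Omega$ as above. Condition on the unordered rows, and apply Lemma S.3 with $\mathcal R=\{|y|\ge t\}$.

Normal errors and increasing replication give $\alpha^*(\alpha)\ge\alpha$. Together with Theorem 3.2, this proves (iii). Part (i) gives the upper bound in (ii). When $K=1$, the lower bound follows in the same way from bounded errors and the central limit theorem.

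Suppose $K>1$. The supremum defining $K$ is attained at some $\lambda_0b$, with $\lambda_0>0$ and $|b|=1$. The derivative of $\lambda\mapsto\Lambda(\lambda b)$ at $\lambda_0$ is then $K^2\lambda_0$.

Take a $k\times r$ matrix $\Theta_0$ of rank $r$ with $b^T\Theta_0=0$, and let $Y=(A^T\Theta_0,z,0,\dots,0)$, where $z$ has independent Bernoulli$(l/n)$ entries. If $\tilde z$ is the residual of $z_c$ on $A^T\Theta_0$, then

$$Q_r=|A\tilde z|^2/|\tilde z|^2\ge\langle b,Az\rangle^2/|z_c|^2 .$$

As the number of replications grows, $z$ has exactly $l$ ones with probability tending to $e^{-l}l^l/l!\ge c/\sqrt l$. Given this event, $\langle b,Az\rangle/|z_c|$ converges in law to $l^{-1/2}\sum_{j\le l}\zeta_j$. Here the $\zeta_j$ are independent draws from the numbers $\langle b,a_i\rangle$.

Fix $\epsilon>0$ and take $l=\lceil(1+\epsilon)t^2/(K^2\lambda_0)^2\rceil$. The Cramér rate function of $\zeta_j$ at $K^2\lambda_0$ is $K^2\lambda_0^2/2$. Cramér's theorem therefore gives

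$$P\Big(\sum_{j\le l}\zeta_j>t\sqrt l\Big)\ge\exp\{-(1+\epsilon+o(1))\,t^2/(2K^2)\}.$$

The critical value satisfies $t^2\sim2\log(1/\alpha)$. Letting $\epsilon\to0$ completes the proof. ∎
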